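# The sharp curvature threshold of the accelerated symmetric Gauss–Seidel semi-proximal ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Chen and Bai accelerated the symmetric Gauss–Seidel semi-proximal ADMM by extrapolation and a linearly increasing penalty. Their $O(1/K)$ non-ergodic rate for multi-block problems requires a strong convexity condition, and we determine how far it can be relaxed. Let $\kappa$ bound from below the ratio of the curvature of the objective to the asymptotic growth per iteration of the proximal terms. For problems with a KKT point and $0\le\kappa\le1/2$, we prove that the objective error is $O(K^{-2\kappa})$, the infeasibility is $O(K^{-1/2-\kappa})$, and an $\ell_1$-regularized first block has $O(K^{1-2\kappa})$ nonzeros. Three-block examples show that all three exponents are sharp in the worst case. Hence the $O(1/K)$ guarantee holds exactly when $\kappa\ge1/2$. For $\kappa=0$ there is no rate at all: for any prescribed rate, we construct a single problem in fixed dimension on which the objective error violates it. Finally, without strong convexity, every rule for the penalties and dual step lengths that guarantees $O(1/K)$ infeasibility produces an iterate with $\Omega(K)$ nonzeros on some problem whose solution is zero.

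**Keywords:** multi-block ADMM · acceleration · lower bounds · non-ergodic rate · sparsity

## 1 Introduction

This paper concerns the multi-block convex problem

$$\min_{x,y}\ \{F(x,y):=f(x_1)+h_1(x)+g(y_1)+h_2(y)\mid Ax+By=c\},\tag{1}$$

where $x=(x_1,\dots,x_p)$, $y=(y_1,\dots,y_q)$ and $c$ belong to Euclidean spaces, $A$ and $B$ are linear, $f$ and $g$ are closed proper convex functions, and $h_1,h_2$ are convex quadratics with Hessians $\mathcal P,\mathcal Q$. The case $p=q=1$ is the general two-block problem. The augmented Lagrangian is

$$\mathcal L_\lambda(x,y,z):=F(x,y)-\langle z,Ax+By-c\rangle+\tfrac\lambda2\|Ax+By-c\|^2 .$$

The semi-proximal alternating direction method of multipliers (sPADMM) [2] applies to (1) because a symmetric Gauss–Seidel (sGS) sweep is an exact semi-proximal step [3,4]. For step lengths in $(0,1]$, its non-ergodic rate in objective value and feasibility is $O(1/\sqrt K)$ [1,5]. Averaging gives $O(1/K)$ but can destroy sparsity and low rank. Li and Lin [6] obtained a non-ergodic $O(1/K)$ rate by extrapolation and an increasing penalty. Sun et al. [7] obtained it with a fixed penalty by the Halpern iteration. Liu, Chen and Bai [1] added semi-proximal terms to the first approach, which gives the following method [1, Algorithm 4].

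> **Algorithm 1 (AsPADMM with variable proximal terms).** Choose $x^0$, $y^{-1}=y^0$, $z^0$, $\lambda>0$, $\tau\in(0,1)$ and $\mathcal S^k,\mathcal T^k\succeq0$. Put $\delta:=1-\tau$ and $t_k:=1+\delta k$. For $k=0,1,\dots$:
>
> 1. $v^k:=y^k+\frac{t_{k-1}-1}{t_k}(y^k-y^{k-1})$;
> 2. $x^{k+1}:=\arg\min_x \mathcal L_{\lambda t_k}(x,v^k,z^k)+\frac12\|x-x^k\|^2_{\mathcal S^k}$;
> 3. $y^{k+1}:=\arg\min_y \mathcal L_{\lambda t_k}(x^{k+1},y,z^k)+\frac12\|y-y^k\|^2_{\mathcal T^k}$;
> 4. $z^{k+1}:=z^k-\tau\lambda(Ax^{k+1}+By^{k+1}-c)$.

Their multi-block method, sGS-AsPADMM, carries out Steps 2 and 3 by sGS sweeps. The proximal terms created by these sweeps grow with the penalty, and $t_k^{-1}\mathrm{Diag}(\mathcal S^k,\mathcal T^k)$ tends to an operator $\mathcal D$. The analysis in [1] offsets this growth by the curvature $\Sigma$ of $F$. We measure the available curvature by a number $\kappa\ge0$ such that

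$$\Sigma\succeq\kappa(1-\tau)\mathcal D.\tag{2}$$

For block-diagonal $\mathcal P,\mathcal Q$ and no additional proximal terms, the hypothesis of [1, Theorem 3] is (2) with $\kappa=2(3-\tau)>4$. Neither the two-block method with fixed proximal terms nor the unaccelerated sGS-sPADMM needs any curvature. It is therefore natural to ask whether this hypothesis can be removed.

We show that it can be weakened to $\kappa=1/2$ and no further, and we find the exact rates below this threshold.

| | objective error | infeasibility | nonzeros or rank |
|---|---|---|---|
| sGS-sPADMM, unit step | $O(K^{-1/2})$ | $O(K^{-1/2})$ | $O(1)$ |
| sGS-AsPADMM, $0\le\kappa<1/2$ | $\Theta(K^{-2\kappa})$ | $\Theta(K^{-1/2-\kappa})$ | $\Theta(K^{1-2\kappa})$ |
| sGS-AsPADMM, $\kappa\ge1/2$ | $\Theta(K^{-1})$ | $\Theta(K^{-1})$ | $O(1)$ |

Here $\lambda$ and $\tau$ are fixed, and the last column refers to an $\ell_1$ or nuclear norm in the first block. The upper bounds hold whenever (1) has a KKT point and the diagonal blocks used in the sweeps are positive definite. The lower bounds are worst cases over normalized problems on which the upper bounds are uniform, and the hard problem may depend on $K$. For $\kappa<1/4$, the accelerated method thus has a worse objective rate than the unaccelerated one.

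Two further results concern $\kappa=0$. The objective error of a single problem in fixed dimension can violate any prescribed rate. Moreover, no choice of penalties and dual step lengths, adaptive or not, guarantees both $o(1/\sqrt K)$ infeasibility and a bounded number of nonzeros. All our lower bounds concern sweeps started from the current $x$-iterate. They do not apply to [7], or to the linearized method of [6], which extrapolates both blocks.

Several ingredients have precedents. Lemma 2 is the basic estimate of [1,6]. Penalty growth tied to a convexity modulus is used in [8,9], and growth of a metric by twice the modulus appears in distance estimates for primal–dual methods [10,11]. The scalar example in Theorem 3(a) reproduces the known sensitivity of step sizes of order $1/k$ to an overestimated modulus [12, Section 2.1]. Nearly parallel subspaces give the $K^{-1/2}$ lower bounds for ADMM in [5,6,13]. Widely separated slow episodes, as in Theorem 4, are used for another accelerated method in [14]. The new step in the upper bounds is a Hardy-type estimate for a dissipation term that is discarded in [1].

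Section 2 fixes notation. Section 3 analyzes Algorithm 1 with growing proximal terms, and Section 4 treats multi-block problems. The lower bounds are in Section 5. Section 6 applies the results to robust completion, and Section 7 concludes.

## 2 Preliminaries

Write $w=(x,y)$ and $\|w\|_{\mathcal M}^2=\langle w,\mathcal Mw\rangle$. Let $\Sigma=\mathrm{Diag}(\Sigma_f,\Sigma_g)\succeq0$ satisfy

$$F(w')\ge F(w)+\langle\omega,w'-w\rangle+\tfrac12\|w'-w\|_\Sigma^2\qquad\forall\, w,\ w',\ \omega\in\partial F(w).\tag{3}$$

Both $0$ and $\mathrm{Diag}(\mathcal P,\mathcal Q)$ have this property. We assume throughout that the subproblems are solvable and that (1) has a KKT point $(w^*,z^*)$, so that $Ax^*+By^*=c$ and $(A^*z^*,B^*z^*)\in\partial F(w^*)$. Define

$$e^k:=w^k-w^*,\qquad r^k:=Ax^k+By^k-c,\qquad \Delta_k:=F(w^k)-F(w^*)-\langle z^*,r^k\rangle .$$

By (3), $\Delta_k\ge\frac12\|e^k\|_\Sigma^2$. The initial error is measured by the constant called $C_4$ in [1]:

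$$R:=\tfrac1{2\lambda}\|z^0-z^*\|^2+\tfrac\lambda2\|B(y^0-y^*)\|^2+\tfrac12\|x^0-x^*\|_{\mathcal S^0}^2+\tfrac12\|y^0-y^*\|_{\mathcal T^0}^2 .$$

We repeatedly use

$$t_k-1=t_{k-1}-\tau,\qquad \sum_{k=0}^K\frac{\delta}{t_k}\le\delta+\ln t_K .\tag{4}$$

For a self-adjoint block operator $\mathcal M$, let $\mathcal M_d$ and $\mathcal M_u$ be its block-diagonal and strictly upper block-triangular parts. If $\mathcal M_d\succ0$, put $\mathrm{sGS}(\mathcal M):=\mathcal M_u\mathcal M_d^{-1}\mathcal M_u^*$.

**Lemma 1** ([4, Theorem 1]). *Let $\mathcal M\succeq0$ with $\mathcal M_d\succ0$, and let $\Phi(x)$ be the sum of $f(x_1)$ and a quadratic with Hessian $\mathcal M$. Starting from $\bar x$, minimize $\Phi$ successively over $x_p,\dots,x_2,x_1,x_2,\dots,x_p$. The result minimizes $\Phi(x)+\frac12\|x-\bar x\|^2_{\mathrm{sGS}(\mathcal M)}$. Moreover, $\mathcal M+\mathrm{sGS}(\mathcal M)\succ0$.*

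## 3 Convergence rate with growing proximal terms

In this section we write $\mathrm{Diag}(\mathcal S^k,\mathcal T^k)=\bar{\mathcal D}+\mathcal D^k$ with $\bar{\mathcal D},\mathcal D^k\succeq0$. Following [1,6], set

$$\hat y^k:=y^k+(t_{k-1}-1)(y^k-y^{k-1}),\qquad \hat z^k:=z^k-\lambda(t_k-1)r^k .$$

Also let $d^k:=w^{k+1}-w^k$, $\pi^k:=\lambda B(\hat y^{k+1}-\hat y^k)$ and

$$V_k:=\tfrac1{2\lambda}\|\hat z^k-z^*\|^2+\tfrac\lambda2\|B(\hat y^k-y^*)\|^2+\tfrac12\|e^k\|^2_{\bar{\mathcal D}} .$$

The product $(t_0-1)\Delta_0$ is read as zero.

**Lemma 2.** *For all $k\ge0$,*

$$t_k\Delta_{k+1}+\tfrac12\|e^{k+1}\|_\Sigma^2+V_{k+1}+\langle \mathcal D^kd^k,e^k+t_kd^k\rangle\le(t_k-1)\Delta_k+V_k .\tag{5}$$

*Proof.* Steps 1 and 4 give

$$\hat y^{k+1}-\hat y^k=t_k(y^{k+1}-v^k),\qquad \hat z^{k+1}=z^k-\lambda t_kr^{k+1}.\tag{6}$$

The optimality conditions of Steps 2 and 3 therefore read

$$\big(A^*(\hat z^{k+1}+\pi^k),\,B^*\hat z^{k+1}\big)-(\bar{\mathcal D}+\mathcal D^k)d^k\in\partial F(w^{k+1}).\tag{7}$$

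Let $\hat e=(\hat e_x,\hat e_y):=e^k+t_kd^k$. Then $\hat e_y=\hat y^{k+1}-y^*$ and $\lambda(A\hat e_x+B\hat e_y)=\hat z^k-\hat z^{k+1}$. Apply (3) with the subgradient (7), at $w'=w^*$ with weight $1$ and at $w'=w^k$ with weight $t_k-1$. This gives

$$\begin{aligned}t_k\Delta_{k+1}-(t_k-1)\Delta_k+\tfrac12\|e^{k+1}\|_\Sigma^2\le{}&\tfrac1\lambda\langle\hat z^{k+1}-z^*+\pi^k,\hat z^k-\hat z^{k+1}\rangle-\langle\pi^k,B\hat e_y\rangle\\&-\langle\bar{\mathcal D}d^k,\hat e\rangle-\langle\mathcal D^kd^k,\hat e\rangle .\end{aligned}$$

The first three terms on the right add up to

$$V_k-V_{k+1}-\tfrac1{2\lambda}\|\hat z^k-\hat z^{k+1}-\pi^k\|^2-(t_k-\tfrac12)\|d^k\|^2_{\bar{\mathcal D}},$$

and (5) follows. ∎

Fix $\kappa\in[0,\frac12]$, and put $\mu:=\kappa\delta$ and $\ell_k:=t_k-\frac12+\mu$. We treat the inner product in (5) by completing a square, as in a standard proof of Hardy's inequality:

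$$\langle\mathcal D^kd^k,e^k+t_kd^k\rangle=(\tfrac12-\mu)\big(\|e^{k+1}\|_{\mathcal D^k}^2-\|e^k\|_{\mathcal D^k}^2\big)+\ell_k\Big\|d^k+\frac{\mu}{\ell_k}e^k\Big\|^2_{\mathcal D^k}-\frac{\mu^2}{\ell_k}\|e^k\|^2_{\mathcal D^k}.\tag{8}$$

The square is negligible when $e^k$ is proportional to $t_k^{-\kappa}$, which is the extremal behaviour found in Section 5. Define

$$\begin{aligned}E_k&:=t_{k-1}\Delta_k+\tfrac12\|e^k\|_\Sigma^2+V_k+(\tfrac12-\mu)\|e^k\|^2_{\mathcal D^{k-1}},&&k\ge1,\\ \tilde E_k&:=(t_k-1)\Delta_k+V_k+\big(\tfrac12-\mu+\mu^2/\ell_k\big)\|e^k\|^2_{\mathcal D^k},&&k\ge0 .\end{aligned}$$

By (5) and (8), $E_{k+1}\le\tilde E_k$. Since $\mu^2/\ell_0\le\mu$, we also have $\tilde E_0\le R$. Let $U_0:=R$ and $U_K:=\max\{R,\tilde E_1,\dots,\tilde E_K\}$.

**Lemma 3.** *For $K\ge0$ and $0\le k\le K+1$, each of $\|\hat z^k-z^*\|$, $\|z^k-z^*\|$, $\lambda\|B(\hat y^k-y^*)\|$ and $\lambda\|B(y^k-y^*)\|$ is at most $\sqrt{2\lambda U_K}$. Moreover,*

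$$\Delta_{K+1}\le\frac{U_K}{t_K},\qquad\|r^{K+1}\|\le\frac{\sqrt{8U_K/\lambda}}{t_K},\qquad\|d^K\|^2_{\mathcal D^K}\le\frac{2U_K}{\tau t_K}.\tag{9}$$

*Proof.* We have $V_0\le R$ and $E_k\le U_K$ for $1\le k\le K+1$. This gives the bounds for $\Delta_{K+1}$, $\hat z^k$ and $\hat y^k$. Those for $z^k$ and $y^k$ follow from the convex combinations

$$z^{k+1}=\Big(1-\frac\tau{t_k}\Big)z^k+\frac\tau{t_k}\hat z^{k+1},\qquad y^{k+1}=\Big(1-\frac1{t_k}\Big)y^k+\frac1{t_k}\hat y^{k+1}.$$

The bound for $r^{K+1}$ then follows from (6). Finally, (5) and the identity (8) with $\mu$ replaced by $0$ give

$$(t_K-\tfrac12)\|d^K\|^2_{\mathcal D^K}\le(t_K-1)\Delta_K+V_K+\tfrac12\|e^K\|^2_{\mathcal D^K}\le\frac{\tilde E_K}{1-2\mu},$$

and $1-2\mu\ge\tau$. ∎

It remains to control the growth of $U_K$.

**Proposition 1.** *Suppose that $\mathcal D\succeq0$ satisfies (2) and that $\mathcal D^k-\mathcal D^{k-1}\preceq\delta\mathcal D$ for all $k\ge1$. Put $\varepsilon_k:=\|e^k\|^2_{\mathcal D^{k-1}}-t_{k-1}\|e^k\|^2_{\mathcal D}$. Then*

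$$\tilde E_k\le(1+\alpha_k)E_k+\beta_k\varepsilon_k\qquad(k\ge1),\tag{10}$$

*where*

$$\alpha_k:=\frac{\delta-2\mu}{t_{k-1}}+\frac{\mu}{t_{k-1}t_k},\qquad\beta_k:=\frac{\mu^2}{\ell_k}-\frac{(\delta-2\mu)(\frac12-\mu)}{t_{k-1}} .$$

*These coefficients satisfy $|\beta_k|\le1/t_{k-1}$ and $\prod_{k=1}^K(1+\alpha_k)\le3t_K^{1-2\kappa}$.*

*Proof.* Let $\nu:=\|e^k\|_{\mathcal D}^2$. The hypotheses give

$$\Delta_k\ge\tfrac12\|e^k\|_\Sigma^2\ge\tfrac12\mu\nu,\qquad \|e^k\|^2_{\mathcal D^k}\le\|e^k\|^2_{\mathcal D^{k-1}}+\delta\nu=t_k\nu+\varepsilon_k .$$

Using (4) and $t_k=\ell_k+\frac12-\mu$, we obtain

$$\begin{aligned}\tilde E_k-E_k&\le-\tau\Delta_k-\tfrac12\|e^k\|^2_\Sigma+(\tfrac12-\mu)\delta\nu+\frac{\mu^2}{\ell_k}(t_k\nu+\varepsilon_k)\\&\le\tfrac12(\delta-2\mu)(1-\mu)\nu+\frac{\mu^2\nu}{2\ell_k}+\frac{\mu^2}{\ell_k}\varepsilon_k .\end{aligned}\tag{11}$$

The definition of $E_k$ gives the two lower bounds

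$$E_k\ge\tfrac12(1-\mu)t_{k-1}\nu+(\tfrac12-\mu)\varepsilon_k,\qquad E_k\ge\tfrac12(t_{k-1}+1)\mu\nu .$$

Apply them to the first and second terms, respectively, in the last line of (11). Since $\delta\ge2\mu$ and $\ell_k(t_{k-1}+1)\ge t_{k-1}t_k$, this proves (10).

Both fractions in $\beta_k$ lie in $[0,1/t_{k-1}]$. By (4) and $\delta/(t_{k-1}t_k)=1/t_{k-1}-1/t_k$,

$$\sum_{k=1}^K\alpha_k\le(1-2\kappa)(\delta+\ln t_K)+\kappa\le1+(1-2\kappa)\ln t_K ,$$

which bounds the product. ∎

A first consequence doubles the growth allowed in [1, Theorem 2], provided that the proximal terms never fall below their initial values.

**Theorem 1.** *Suppose that $\mathcal S^k\succeq\mathcal S^0$, $\mathcal T^k\succeq\mathcal T^0$, $\mathcal S^{k+1}-\mathcal S^k\preceq2\Sigma_f$ and $\mathcal T^{k+1}-\mathcal T^k\preceq2\Sigma_g$ for all $k$. Then Algorithm 1 satisfies, for all $K\ge0$,*

$$|F(w^{K+1})-F(w^*)|\le\frac{3R+\|z^*\|\sqrt{24R/\lambda}}{t_K},\qquad\|r^{K+1}\|\le\frac{\sqrt{24R/\lambda}}{t_K}.$$

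*Proof.* Take $\kappa=\frac12$, $\bar{\mathcal D}=\mathrm{Diag}(\mathcal S^0,\mathcal T^0)$ and $\mathcal D=2\Sigma/\delta$. Then $\mathcal D^{k-1}\preceq(k-1)\delta\mathcal D$, so $\varepsilon_k\le0$, while $\beta_k\ge0$. Proposition 1 gives $U_K\le3R$, and (9) applies. ∎

## 4 Extension to multi-block problems

As in [1], choose $\mathcal T_f,\mathcal T_g\succeq0$ such that

$$(A^*A+\mathcal T_f)_d\succ0,\qquad(B^*B+\mathcal T_g)_d\succ0.\tag{12}$$

The sGS-AsPADMM computes $x^{k+1}$ by one sGS sweep, started at $x^k$, on the function $\mathcal L_{\lambda t_k}(x,v^k,z^k)+\frac{\lambda t_k}2\|x-x^k\|^2_{\mathcal T_f}$. It computes $y^{k+1}$ in the same way. Let $\mathcal H:=A^*A+\mathcal T_f$ and

$$\mathcal S(\rho):=\rho\mathcal T_f+\mathrm{sGS}(\mathcal P+\rho\mathcal H),\qquad\mathcal S_\infty:=\mathcal T_f+\mathrm{sGS}(\mathcal H).$$

Define $\mathcal T(\rho)$ and $\mathcal T_\infty$ likewise from $B$, $\mathcal Q$ and $\mathcal T_g$. By Lemma 1, the method is Algorithm 1 with $\mathcal S^k=\mathcal S(\lambda t_k)$ and $\mathcal T^k=\mathcal T(\lambda t_k)$. The operator in (2) is

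$$\mathcal D:=\lambda\,\mathrm{Diag}(\mathcal S_\infty,\mathcal T_\infty).$$

**Remark 1.** We start the $y$-sweep at $y^k$, which is the form analyzed in [1]. The listing of [1, Algorithm 5] starts it at $v^k$. The two forms coincide when $q=1$, as in every example below.

**Lemma 4.** *For $\rho'\ge\rho\ge\lambda$ we have $\mathcal S(\rho')-\mathcal S(\rho)\preceq(\rho'-\rho)\mathcal S_\infty$. There is a constant $C$, depending only on $\lambda,A,\mathcal P,\mathcal T_f$, such that for all $x$ and $\rho\ge\lambda$,*

$$\big|\,\|x\|^2_{\mathcal S(\rho)}-\rho\|x\|^2_{\mathcal S_\infty}\big|\le C\rho^{-1/2}J,\qquad J:=\|x\|^2_{\mathcal S(\rho)}+\|x\|_{\mathcal P}^2+\|Ax\|^2.\tag{13}$$

*If $\mathcal P$ vanishes outside its $(1,1)$ block, then $\mathcal S(\rho)=\rho\mathcal S_\infty$. The analogous statements hold for $\mathcal T(\rho)$.*

*Proof.* Put $\mathcal W:=\mathcal H_u\mathcal H_d^{-1}$ and $\mathcal N:=\mathcal P_u-\mathcal W\mathcal P_d$. Then $\mathcal P_u+\rho\mathcal H_u=\mathcal W(\mathcal P_d+\rho\mathcal H_d)+\mathcal N$, so

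$$\mathcal S(\rho)-\rho\mathcal S_\infty=\mathcal W\mathcal P_d\mathcal W^*+\mathcal W\mathcal N^*+\mathcal N\mathcal W^*+\mathcal N(\mathcal P_d+\rho\mathcal H_d)^{-1}\mathcal N^* .$$

The right side is nonincreasing in $\rho$, which is the first claim. The first block column of $\mathcal W$ is zero. Hence $\mathcal W\mathcal P_d=\mathcal N=0$ when $\mathcal P$ vanishes outside its $(1,1)$ block, which is the last claim.

Since $\|\mathcal W^*x\|_{\mathcal H_d}\le\|x\|_{\mathcal S_\infty}$, the left side of (13) is at most

$$C_1\big(\|x\|_{\mathcal S_\infty}\|x\|+\rho^{-1}\|x\|^2\big).\tag{14}$$

With $\mathcal M:=\mathcal H+\mathcal P/\rho$ we have $\rho^{-1}(\mathcal S(\rho)+\mathcal P)+A^*A=\mathcal M+\mathrm{sGS}(\mathcal M)$. The latter operator is positive definite and continuous in $1/\rho\in[0,1/\lambda]$, so $\|x\|^2\le C_2J$. Then (14) is at most $C_3J$, whence $\rho\|x\|^2_{\mathcal S_\infty}\le(1+C_3)J$. Inserting these two bounds into (14) proves (13). ∎

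**Theorem 2.** *Suppose that (1) has a KKT point, that (12) holds, and that (2) holds with $\kappa\in[0,\frac12]$.*

*(a) For all $K\ge0$, the sGS-AsPADMM satisfies*

$$|F(w^{K+1})-F(w^*)|\le\Gamma R\,t_K^{-2\kappa}+\|z^*\|\|r^{K+1}\|,\qquad\|r^{K+1}\|\le\sqrt{8\Gamma R/\lambda}\;t_K^{-1/2-\kappa}.$$

*The constant $\Gamma$ depends only on $\lambda,\tau,A,B,\mathcal P,\mathcal Q,\mathcal T_f,\mathcal T_g$. If $\mathcal P$ and $\mathcal Q$ vanish outside their $(1,1)$ blocks, one can take $\Gamma=3$.*

*(b) Suppose also that $x_1=(u,\xi)$, where $u$ may be absent, and that $f(x_1)$ is the $\ell_1$ norm or the nuclear norm of $\xi$. Let $\|\xi\|_0$ denote the number of nonzeros or the rank, respectively. Then*

$$\|\xi^{K+1}\|_0\le2\|A^*z^*-\nabla h_1(x^*)\|^2+C'\,\Gamma R\,t_K^{1-2\kappa},$$

*where $C'$ depends only on $\lambda$, $\tau$ and upper bounds for $\|A\|,\|\mathcal P\|,\|\mathcal S^0\|,\|\mathcal S_\infty\|$.*

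*Proof.* (a) Take $\bar{\mathcal D}=0$. By Lemma 4, Proposition 1 applies. For $k\ge1$ we have

$$\|e^k\|^2_{\mathcal D^{k-1}}\le\frac{2E_k}\tau,\qquad\|x^k-x^*\|_{\mathcal P}^2+\|y^k-y^*\|_{\mathcal Q}^2\le2\Delta_k\le2E_k ,\qquad E_k\le U_{k-1}.$$

Lemma 3 and $A(x^k-x^*)=r^k-B(y^k-y^*)$ bound $\|A(x^k-x^*)\|^2$ and $\|B(y^k-y^*)\|^2$ by multiples of $U_{k-1}$. So (13) gives $|\varepsilon_k|\le C_0t_{k-1}^{-1/2}U_{k-1}$, with $C_0=0$ in the special case. By (10),

$$U_k\le(1+\alpha_k)\big(1+C_0t_{k-1}^{-3/2}\big)U_{k-1}.$$

Therefore $U_K\le\Gamma Rt_K^{1-2\kappa}$ with $\Gamma:=3\prod_{k\ge0}(1+C_0t_k^{-3/2})<\infty$. Now apply (9).

(b) By (7), the vector

$$\omega:=A^*(\hat z^{K+1}+\pi^K)-\mathcal S^K(x^{K+1}-x^K)-\nabla h_1(x^{K+1})$$

is a subgradient of $x\mapsto f(x_1)$ at $x^{K+1}$. Its $\xi$-part has at least $\|\xi^{K+1}\|_0$ entries, or singular values, of modulus one. Thus $\|\xi^{K+1}\|_0\le\|\omega\|^2$. Lemma 3 gives

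$$\|\omega-A^*z^*+\nabla h_1(x^*)\|\le3\|A\|\sqrt{2\lambda U_K}+\sqrt{\frac{2\|\mathcal S^K\|U_K}{\tau t_K}}+\sqrt{2\|\mathcal P\|U_K}.$$

By Lemma 4, $\|\mathcal S^K\|\le t_K(\|\mathcal S^0\|+\lambda\|\mathcal S_\infty\|)$, and the claim follows. ∎

**Remark 2.** For $\tau=1$ the method is the sGS-sPADMM with unit step length. The argument still applies, with $\alpha_k=\beta_k=0$ and $U_K=R$, and gives $\|\xi^K\|_0=O(1)$ without any curvature.

## 5 Lower bounds

We take $\lambda=1$ and $\mathcal T_f=\mathcal T_g=0$. Other values of $\lambda$ are covered by replacing $F(w)$ with $F(\lambda w)/\lambda$ and $w^0$ with $w^0/\lambda$, which preserves $\kappa$. The main examples have three blocks and the form

$$\min\ \{\phi(x_1)+g(y)\mid x_1-x_2a+y=0\}.\tag{15}$$

Here $x_2\in\mathbb R$, $a$ is a unit vector, $g$ is the indicator function of $\{0\}$, and $\phi\ge0=\phi(0)$. The origin is a KKT point, the optimal value is $0$, and $\mathcal S^k=t_k\,\mathrm{Diag}(aa^{\top},0)$.

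We always take $y^0=0$ and $z^0\perp a$, so $y^k=v^k=0$. Put $m_k:=\langle a,x_1^k\rangle$ and $x_2^0:=m_0$. If $z^k\perp a$, a sweep with penalty $\rho$ gives

$$x_1^{k+1}=\arg\min_{x_1}\ \phi(x_1)-\langle z^k,x_1\rangle+\tfrac\rho2\|x_1-m_ka\|^2,\qquad x_2^{k+1}=m_{k+1}.\tag{16}$$

Then $r^{k+1}=x_1^{k+1}-m_{k+1}a$ is orthogonal to $a$, and so is $z^{k+1}$. Hence (16) holds for all $k$. Unless stated otherwise we start with $m_0=1$ and $z^0=0$, so that $R=\frac12$.

### 5.1 Sharpness of the exponents

Let $n\ge1$, $s\in(0,1)$, $\gamma:=\sqrt{1-s^2}$ and $\mathbf e:=n^{-1/2}(1,\dots,1)\in\mathbb R^n$. For $x_1=(u,\xi)\in\mathbb R\times\mathbb R^n$, take

$$\phi(x_1)=\|\xi\|_1+\tfrac\mu2\|x_1\|^2,\qquad a=(\gamma,s\mathbf e),\qquad x_1^0=(1/\gamma,0).\tag{17}$$

With $\mu=\kappa\delta$, condition (2) holds. Let $a^\perp:=(s,-\gamma\mathbf e)$. By symmetry, $\xi^k=\chi_k\mathbf e$, $r^k=\varrho_ka^\perp$ and $z^k=-\zeta_ka^\perp$ for scalars $\chi_k,\varrho_k,\zeta_k$.

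Put $\psi_k:=\rho sm_k+\gamma\zeta_k$, and let $\omega_k$ be the projection of $\psi_k$ onto $[-\sqrt n,\sqrt n]$. Solving (16) gives $(\rho+\mu)u^{k+1}=\rho\gamma m_k-s\zeta_k$ and

$$(\rho+\mu)\chi_{k+1}=\psi_k-\omega_k,\qquad(\rho+\mu)m_{k+1}=\rho m_k-s\omega_k,\qquad(\rho+\mu)\varrho_{k+1}=\gamma\omega_k-\zeta_k .\tag{18}$$

The same formulas hold for the nuclear norm on $n\times n$ matrices, with $\mathbf e=n^{-1/2}I$. So every statement below about nonzeros also holds for rank.

**Theorem 3.** *Let $\tau\in(0,1)$, $\kappa\in[0,\frac12)$ and $\mu=\kappa\delta$. The following problems satisfy (2) and have $R=\frac12$ and $z^*=0$.*

*(a) For (15) with $x_1\in\mathbb R$, $a=1$ and $\phi(x_1)=\frac\mu2x_1^2$, the sGS-AsPADMM gives $F(w^{K+1})\ge\frac\mu8t_K^{-2\kappa}$ for all $K\ge0$.*

*(b) For every $K\ge1$ there is an instance of (17) with $\|r^{K+1}\|\ge\frac{\delta}{32}t_K^{-1/2-\kappa}$.*

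*(c) For every $K$ with $t_K^{1/2-\kappa}\ge32/\delta$ there is an instance of (17) with*

$$\|\xi^{K+1}\|_0\ge2^{-11}\delta^2\,t_K^{1-2\kappa},\qquad F(w^{K+1})\ge2^{-12}\delta^2\,t_K^{-2\kappa}.$$

*Proof.* Let $\Pi_k:=\prod_{j=0}^{k-1}\frac{t_j}{t_j+\mu}$. By (4),

$$\Pi_{K+1}\ge\exp\Big(-\mu\sum_{j=0}^K\frac1{t_j}\Big)\ge\tfrac12t_K^{-\kappa}.\tag{19}$$

In case (a), (16) gives $x_1^k=\Pi_k$, and the claim follows.

For (b) and (c), choose $s^2:=\delta/(16K)$. Then $s\ge\frac\delta4t_K^{-1/2}$ and $\gamma\ge\frac34$. In (18) we have $\rho=t_k$, and $\zeta_{k+1}=\zeta_k+\tau\varrho_{k+1}$. Put $\Lambda_k:=t_k\Pi_k=(t_k+\mu)\Pi_{k+1}$, so that

$$\Lambda_{k+1}-\Lambda_k=(\delta-\mu)\Pi_{k+1}\ge\tfrac\delta2\Pi_{k+1}.$$

We claim that, for every $n$ and all $0\le k\le K$,

$$1-\frac k{8K}\le\frac{m_k}{\Pi_k}\le1,\qquad0\le\zeta_k\le\frac{2\tau s}\delta\Lambda_k.\tag{20}$$

This is clear for $k=0$. If it holds for some $k<K$, then $0\le\omega_k\le\psi_k\le2s\Lambda_k/\delta$. By (18),

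$$\frac{m_k}{\Pi_k}-\frac{m_{k+1}}{\Pi_{k+1}}=\frac{s\omega_k}{\Lambda_k}\in\Big[0,\frac1{8K}\Big],\qquad-\zeta_k\le(t_k+\mu)\varrho_{k+1}\le\gamma st_km_k-s^2\zeta_k\le s\Lambda_k .$$

Thus $0\le\zeta_{k+1}\le\zeta_k+\tau s\Pi_{k+1}\le2\tau s\Lambda_{k+1}/\delta$, which proves (20).

(b) Take $n\ge(2s\Lambda_K/\delta)^2$. Then $\omega_K=\psi_K$, and (20) gives

$$(t_K+\mu)\varrho_{K+1}=\gamma st_Km_K-s^2\zeta_K\ge\big(\tfrac38-\tfrac18\big)s\Lambda_K .$$

Hence $\|r^{K+1}\|\ge s\Pi_{K+1}/4$, and (19) applies.

(c) Let $L:=s\Lambda_K/4$. By (19), $L\ge\frac\delta{32}t_K^{1/2-\kappa}\ge1$. Take $n:=\lfloor L^2\rfloor\ge L^2/2$. By (20), $\psi_K\ge2L$, whereas $\omega_K\le\sqrt n\le L$. So $\chi_{K+1}\ge L/(t_K+\mu)>0$. All $n$ entries of $\xi^{K+1}$ are therefore nonzero, and $F(w^{K+1})\ge\sqrt n\,\chi_{K+1}\ge L^2/(4t_K)$. ∎

The constants of Theorem 2(b) are bounded uniformly over the family (17). Thus Theorem 3(c) shows that its exponent is sharp. For the other two exponents we have the following statement.

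**Corollary 1.** *Fix $\lambda=1$, $\tau\in(0,1)$ and $\kappa\ge0$. Consider all problems (1) and starting points for which (2) and (12) hold with $\mathcal T_f=\mathcal T_g=0$, the Hessians $\mathcal P,\mathcal Q$ vanish outside their $(1,1)$ blocks, and some KKT point has $R\le1$ and $\|z^*\|\le1$. Over this class,*

$$\sup|F(w^K)-F(w^*)|=\Theta\big(K^{-\min\{2\kappa,1\}}\big),\qquad\sup\|r^K\|=\Theta\big(K^{-\min\{1/2+\kappa,1\}}\big).$$

*Proof.* The upper bounds follow from Theorem 2 with $\min\{\kappa,\frac12\}$ in place of $\kappa$. For $\kappa<\frac12$ the lower bounds follow from Theorem 3.

For $\kappa\ge\frac12$, take $p=q=1$, so that $\mathcal D=0$. Minimize $Kx^2+g(y)$ subject to $x+y=0$, with $g$ as in (15), from $w^0=0$ and $z^0=1$. Then $x^{k+1}=z^k/(2K+t_k)$ and $z^K\ge(1-\frac1{2K})^K\ge\frac12$. Hence $\|r^{K+1}\|\ge1/(8K)$ and $F(w^{K+1})\ge1/(64K)$. ∎

**Remark 3.** In Theorem 3(a) with $\kappa>0$, one has $\mathcal S^{k+1}-\mathcal S^k=\Sigma_f/\kappa$. So the factor $2$ in Theorem 1 cannot be increased, even if the constant in the rate may depend on the problem.

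**Remark 4.** The summand $\mathcal T_f$ in $\mathcal S_\infty$ cannot be omitted. Take scalar blocks with $p=q=1$, $A=0$, $B=1$, $c=0$, $F=\frac\mu2x^2$, $\mathcal T_f=1$ and $\mathcal T_g=0$. The operators $\Xi_f,\Xi_g$ of [1, Theorem 3] vanish, so its hypotheses hold. Yet from $x^0=1$ and $y^0=z^0=0$ we get $x^k=\Pi_k$, and for $\mu=\delta/4$ the objective error is $\Omega(K^{-1/2})$. That theorem therefore needs a correction when $\mathcal T_f\neq0$, and Theorem 2 supplies one.

### 5.2 Absence of a rate without strong convexity

For $\kappa=0$, Corollary 1 excludes a uniform rate for the objective error. We now exclude rates with problem-dependent constants as well.

**Theorem 4.** *Let $\tau\in(0,1)$, and let $\vartheta_K>0$ with $\vartheta_K\to0$. There is a closed proper convex function $\phi$ on $\mathbb R^2$ with $\phi\ge0=\phi(0)$ such that, for (15) with $a=x_1^0=(1,0)$, the sGS-AsPADMM satisfies*

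$$\limsup_{K\to\infty}\frac{F(w^K)-F(w^*)}{\vartheta_K}=\infty .$$

*Proof.* Let $b_j:=2^{-j}$, $c_j:=\delta^2b_j^2/16$ and $L_0:=0$. For integers $K_1<K_2<\cdots$, put

$$L_j:=\tfrac12\sqrt{c_jb_jt_{K_j}},\qquad s_j:=c_j/L_j\qquad(j\ge1).$$

Choose the $K_j$ one after another, so large that

$$L_j\ge L_{j-1}+1,\qquad s_jL_{j-1}\sum_{k=0}^{K_j}\frac1{t_k}\le\frac{c_jb_j}4,\qquad j\,\vartheta_{K_j+1}\le\frac{c_jb_j}4.\tag{21}$$

This is possible because, for fixed $j$, $s_j=O(K_j^{-1/2})$ while the sum is $O(\ln K_j)$. The sequence $s_j$ is decreasing. Define

$$\phi(u,\chi):=\max\Big\{0,\ \sup_{i\ge1}\big[c_i(u-b_i)-L_i\chi\big]\Big\}.$$

This function is closed and convex, vanishes at the origin, and has domain $\{\chi\ge0\}$. For $(\sigma,-\omega)\in\partial\phi(u,\chi)$ with $u\le1$, and for any $j\ge1$, we have three facts.

1. $\sigma\ge0$, because $\phi$ is nondecreasing in $u$.
2. If $u<b_{j-1}$, then $\sigma\le s_j\omega$. Indeed, along a short step in the direction $(1,s_j)$, the pieces with $i<j$ stay negative and those with $i\ge j$ do not increase.
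3. If $\chi>s_j$, then $\omega\le L_{j-1}$. Indeed, the pieces with $i\ge j$ are negative on $\{u\}\times(s_j,\infty)$, so $\phi(u,\cdot)$ is $L_{j-1}$-Lipschitz there.

Write $x_1^k=(u_k,\chi_k)$ and $z^k=(0,-\zeta_k)$. Then $\zeta_{k+1}=\zeta_k+\tau\chi_{k+1}\ge0$. By (16), $(\sigma_k,-\omega_k)\in\partial\phi(x_1^{k+1})$, where

$$\sigma_k:=t_k(u_k-u_{k+1}),\qquad\omega_k:=\zeta_k+t_k\chi_{k+1}.$$

Fact 1 holds for every $u$, so $u_k$ is nonincreasing and $u_k\le1$.

Fix $j\ge1$. By Fact 3, each step has either $\chi_{k+1}\le s_j$ or $\zeta_{k+1}\le\omega_k\le L_{j-1}$. Induction and the identity $\tau k+t_k=k+1$ give

$$\zeta_k\le L_{j-1}+\tau ks_j,\qquad\omega_k\le L_{j-1}+(k+1)s_j .$$

Consider the steps $k\le K_j$ with $u_{k+1}<b_{j-1}$. By Fact 2, (21) and $k+1\le t_k/\delta$, their total decrease of $u$ is at most

$$\sum_{k=0}^{K_j}\frac{s_j\big(L_{j-1}+(k+1)s_j\big)}{t_k}\le\frac{b_j}4+\frac{s_j^2t_{K_j}}{\delta^2}=\frac{b_j}2 .$$

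Before the first such step, $u_k\ge b_{j-1}=2b_j$. Hence $u_{K_j+1}\ge\frac32b_j$.

Now apply Fact 3 with $j+1$ at step $K_j$. Either $\chi_{K_j+1}\le s_{j+1}$, or $t_{K_j}\chi_{K_j+1}\le\omega_{K_j}\le L_j$. In both cases $L_j\chi_{K_j+1}\le c_jb_j/4$, by (21) for $j+1$ and by the definition of $L_j$, respectively. The $j$-th piece of $\phi$ then gives

$$F(w^{K_j+1})\ge\frac{c_jb_j}2-\frac{c_jb_j}4\ge j\,\vartheta_{K_j+1}.$$

Since $j$ is arbitrary, the theorem follows. ∎

On the same problem, the unaccelerated method has error $O(1/\sqrt K)$ by [1, Theorem 1].

**Remark 5.** Selecting the best iterate improves the worst case only to order $1/\ln K$. Consider the class of Corollary 1 with $\kappa=0$, where $\varepsilon_k=0$. Keeping the term $-\tau\Delta_k$ in (11) gives

$$\frac{E_{k+1}+\tau\Delta_k}{t_k}\le\frac{E_k}{t_{k-1}},\qquad\text{so}\qquad\tau\sum_{k\ge1}\frac{\Delta_k}{t_k}\le R .$$

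Hence some $k\in[\sqrt K,K]$ has objective error and infeasibility $O(1/\ln K)$. Conversely, for large $K$ the class contains the problem of Theorem 3(a) with $\mu=\delta/\ln t_K$. By (19), every convex combination of its first $K$ iterates has objective error $\Omega(1/\ln K)$.

### 5.3 Arbitrary penalties and step lengths

One might hope to avoid these effects by tuning the parameters. Let sweep $k$ now use any penalty $\lambda_k>0$, and let $z^{k+1}=z^k-\tau_k\lambda_kr^{k+1}$ with any $\tau_k\in\mathbb R$. Let $v^k$ be any linear combination of $y^0,\dots,y^k$. The parameters may depend on the horizon, the iterates and the problem data.

**Theorem 5.** *For all integers $K,n\ge1$ there are an $\ell_1$-minimization problem of the form (1), with $p=2$, $q=1$, $\|A\|=\sqrt2$, $B=I$ and unique solution $0$, and a starting point with $\xi^0=0$ within distance $2$ of a KKT point, such that every choice of the parameters gives*

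$$\max_{1\le k\le K}\|\xi^k\|_0\ge n\qquad\text{or}\qquad\|r^K\|\ge\frac1{4\sqrt{nK}} .$$

*Proof.* Take the product of two copies of (17) with $\mu=0$ and $s^2=1/(2K)$, and mark the second copy by primes. Start the first copy as in (17), and the second at $x=0$, $z=-a^\perp$. Then $(m_0,\zeta_0)=(1,0)$ and $(m_0',\zeta_0')=(0,1)$. Both copies obey (18) with $\rho=\lambda_k$.

Suppose that the first alternative fails. Then $\chi_k=\chi_k'=0$ for $1\le k\le K$. For $0\le k<K$, both copies therefore satisfy $\omega_k=\psi_k$ and

$$m_{k+1}=\gamma^2m_k-\frac{s\gamma}{\lambda_k}\zeta_k,\qquad\varrho_{k+1}=\frac s\gamma m_{k+1},\qquad\zeta_{k+1}=\zeta_k+\tau_k\lambda_k\varrho_{k+1}.$$

Consider the discrete Wronskian $W_k:=m_k\zeta_k'-m_k'\zeta_k$. Since $m_{k+1}\varrho'_{k+1}=m'_{k+1}\varrho_{k+1}$,

$$W_{k+1}=m_{k+1}\zeta_k'-m_{k+1}'\zeta_k=\gamma^2W_k ,\tag{22}$$

whatever the parameters are. Thus $W_K=(1-\frac1{2K})^K\ge\frac12$.

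By (18), $\zeta_{K-1}=\gamma\omega_{K-1}-\lambda_{K-1}\varrho_K$, and likewise in the second copy. Substituting this into the middle expression of (22) gives

$$\frac12\le W_K=\frac{\gamma^2}s\big(\varrho_K\omega'_{K-1}-\varrho_K'\omega_{K-1}\big)\le\sqrt{2K}\,\sqrt{2n}\,\|r^K\|,$$

because $|\omega_{K-1}|,|\omega'_{K-1}|\le\sqrt n$. ∎

Suppose that a parameter rule guarantees $\|r^K\|\le C/K$ on these problems. Taking the largest integer $n<K/(16C^2)$ shows that it produces an iterate with $\Omega(K)$ nonzeros. Conversely, a rule that keeps the number of nonzeros bounded has worst-case infeasibility $\Omega(1/\sqrt K)$. Since (16) is also the classical ADMM iteration for the two blocks $x_1,x_2$, Theorem 5 applies to that method as well.

## 6 Application to robust completion

The tensor completion subproblems in [1, Section 6.1] have the constraint $G+M=Z$, where $Z$ is prescribed on an index set $\Omega$. Their objective is $\eta$-strongly convex. Let $x_1=G$, let $x_2$ be the unobserved part of $Z$, let $y=M$, and take $\mathcal T_f=\mathcal T_g=0$. Then $\mathcal D$ is $\lambda$ times the projection onto the unobserved entries of $G$, and (2) holds with $\kappa=\eta/(\lambda\delta)$. Theorem 2 gives the $O(1/K)$ rate whenever

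$$1-\tau\le2\eta/\lambda .$$

The condition used in [1] requires $1-\tau<\eta/(4\lambda)$.

Without the strongly convex term, the slow motion seen in Section 5 occurs for all data.

**Proposition 2.** *Apply the sGS-AsPADMM, with the blocks above and any $\lambda>0$, to the matrix problem*

$$\min\ \{\|G\|_*+\lambda_M\|M\|_1\mid G+M=Z,\ Z_{ij}=X_{ij}\ \text{for }(i,j)\in\Omega\},\qquad\lambda_M>0 .$$

*For every starting point and every $(i,j)\notin\Omega$,*

$$|G^{K+1}_{ij}-G^0_{ij}|\le\frac1\lambda\Big(1+\frac{\ln t_K}{\delta}\Big).$$

*Proof.* Let $\bar Z$ be the result of the backward step. Its optimality condition says that $z^k-\lambda t_k(G^k+v^k-\bar Z)$ vanishes off $\Omega$. The $G$-step gives

$$Y:=z^k-\lambda t_k(G^{k+1}+v^k-\bar Z)\in\partial\|\cdot\|_*(G^{k+1}).$$

Hence $\lambda t_k(G^k_{ij}-G^{k+1}_{ij})=Y_{ij}$ for $(i,j)\notin\Omega$. The spectral norm of $Y$ is at most one, so $|Y_{ij}|\le1$. Summing and using (4) proves the claim. ∎

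For fixed $\lambda$ and $\tau$, the number of iterations needed to recover a missing entry is thus at least exponential in its initial error.

## 7 Conclusion

The curvature condition behind the $O(1/K)$ rate of the sGS-AsPADMM can be relaxed to $\Sigma\succeq\frac12(1-\tau)\mathcal D$, and the constant $\frac12$ is optimal. Below this threshold, the worst-case objective error, infeasibility and number of nonzeros have the exact orders $K^{-2\kappa}$, $K^{-1/2-\kappa}$ and $K^{1-2\kappa}$. Without curvature, the last iterate has no objective rate, and no tuning of the penalties and dual step lengths guarantees both accelerated feasibility and sparse iterates. A method with both properties must change the iteration itself.
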